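\documentclass[reqno]{amsart}
\usepackage{amssymb,amsfonts}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\luk}{\L u\-ka\-sie\-wicz}
\newcommand{\Linf}{\L$_\infty$}
\newcommand{\eps}{\varepsilon}

\title[Stable consequence as a \L ukasiewicz tautology]
{Stable consequence as a \L ukasiewicz tautology}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $\Phi_1,\dots,\Phi_k$ be finite sets of boolean formulas, and let
$0\le e_i<{\rm card}(\Phi_i)$. Is their union unsatisfiable no matter
which $e_i$ formulas are dropped from each $\Phi_i$? Mundici and Picardi
gave a quadratic reduction of this question to consequence in
infinite-valued \luk\ logic \Linf. By a short rounding argument we show
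that the answer is yes iff a certain formula, of linear length and in the
same variables, is an \Linf-tautology. Their theorem follows, with one
necessary correction to its arXiv statement: an outer conjunction must be
a disjunction. We also reprove the coNP-completeness of
\Linf-consequence, with the pigeonhole principle in place of polyhedra
and determinants.
\end{abstract}

\maketitle

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Foreword}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

A {\it boolean formula} is built from the variables $X_1,X_2,\dots$ by
means of $\neg,\wedge,\vee$. The {\it length} $|\cdot|$ of an expression
is its number of symbols. Mundici and Picardi \cite{munpic} introduced
the {\it Stable Consequence problem}:

\smallskip
\noindent INSTANCE: A tuple $I=(\Phi_1,\dots,\Phi_k;\,e_1,\dots,e_k)$,
where $k\ge1$, each $\Phi_i$ is a set of $u(i)$ boolean formulas, and
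$e_i\in\{0,\dots,u(i)-1\}$.

\smallskip
\noindent QUESTION: Is $\Phi'_1\cup\dots\cup\Phi'_k$ unsatisfiable for
all choices of subsets $\Phi'_i\subseteq\Phi_i$ with $u(i)-e_i$ elements?

\smallskip
If so, we call $I$ {\it stable}. A boolean valuation satisfies some such
union exactly when it falsifies at most $e_i$ members of each $\Phi_i$.
Hence, writing $f_i(W)$ for the number of members of $\Phi_i$ falsified
by $W$,
\begin{equation}
\label{eq:stable}
I \mbox{ is stable iff every boolean valuation $W$ has }
f_i(W)>e_i \mbox{ for some } i.
\end{equation}

The main theorem of \cite{munpic}, Theorem 5.2 with Corollaries 5.3
and 5.4, reduces this problem to consequence in \luk\ logic \Linf, with a
quadratic increase in length, and concludes that both problems are
coNP-complete. There, a premise confines each variable to two rational
values, and each boolean formula is put in negation normal form and
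translated literal by literal.

Theorem \ref{theorem:main} below needs no premise, no normal form and no
translation of literals. Its proof uses only the fact that $1-x$, $\min$
and $\max$ do not magnify errors (Proposition \ref{proposition:star}).
The resulting reduction has linear length and introduces no variables
(Corollary \ref{corollary:linear}). The equivalence for the particular
formulas of \cite[Theorem 5.2]{munpic} is recovered in Corollary
\ref{corollary:mp}. As printed, that equivalence fails for $k=2$: the
conjunction over $i$ must be a disjunction. We prove the corrected
statement and give a counterexample to the printed one. All our references
are to the arXiv text; we have not compared it with the text of the later
journal article \cite{munpic2}. Finally, Proposition
\ref{proposition:small} puts \Linf-consequence in coNP by a pigeonhole
argument. No proof below relies on a cited result.

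From \cite{munpic} we take the idea of counting false formulas against
powers of $X_1\vee\neg X_1$, at points lying $1/(e+1)$ away from a
boolean point. Counting in \Linf\ was used earlier in \cite{ulam}; a
recent reduction of this kind, which also fixes a rational value by an
auxiliary formula, is \cite[Theorem 4.1]{hmv}. Comparing the value of a
boolean formula with $1/2$ is a classical device \cite{leecha}. The
complexity of \Linf\ is well known: upper bounds have been obtained from
the geometry of piecewise linear functions \cite{mun87,agucia,munpic} and
from mixed integer programming \cite{hah}. That simultaneous
approximation preserves linear relations with small coefficients is an
idea familiar from Frank and Tardos \cite{fratar}.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Valuations and consequence in \luk\ logic}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

The formulas of \Linf\ use the connectives
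$\neg,\wedge,\vee,\oplus,\odot$. In particular, every boolean formula is
an \Linf-formula as it stands.

\begin{definition}
A {\it valuation} $V$ assigns numbers in $[0,1]$ to the variables under
consideration, and extends to formulas by $V(\neg\alpha)=1-V(\alpha)$ and
\begin{align*}
V(\alpha\wedge\beta)&=\min(V(\alpha),V(\beta)), &
V(\alpha\oplus\beta)&=\min(1,V(\alpha)+V(\beta)),\\
V(\alpha\vee\beta)&=\max(V(\alpha),V(\beta)), &
V(\alpha\odot\beta)&=\max(0,V(\alpha)+V(\beta)-1).
\end{align*}
It is {\it boolean} if its values lie in $\{0,1\}$, and it
{\it satisfies} $\alpha$ if $V(\alpha)=1$. A {\it tautology} is a formula
satisfied by all valuations. A {\it countermodel} of $(\theta,\phi)$ is a
valuation satisfying $\theta$ but not $\phi$. If there is none we write
$\theta\vdash\phi$. Deciding this relation is the
\Linf-{\it consequence problem}.
\end{definition}

This is the relation $\vdash$ of \cite{munpic}. Its syntactic
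descriptions, for which see \cite[\S4]{cdm}, will not be needed.

We abbreviate $\beta\oplus\neg\alpha$ to $\alpha\to\beta$, and
$(\alpha\to\beta)\odot(\beta\to\alpha)$ to $\alpha\leftrightarrow\beta$.
Thus $V$ satisfies the former iff $V(\alpha)\le V(\beta)$, and the latter
iff $V(\alpha)=V(\beta)$. The formulas $\alpha^p$ and
$p\centerdot\alpha$ consist of $p$ copies of $\alpha$, joined by $\odot$
and by $\oplus$ respectively. By induction on $p$,
\begin{equation}
\label{eq:product}
V(\alpha_1\odot\dots\odot\alpha_p)
=\max\Bigl(0,\;1-\sum_{j=1}^p\bigl(1-V(\alpha_j)\bigr)\Bigr).
\end{equation}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{The $*$-transform of a boolean formula}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\begin{definition}
Let $\eta=X_1\vee\neg X_1$. The {\it $*$-transform} of a boolean formula
$\psi$ is
$$
\psi^*=(\psi\odot\psi)\oplus\eta.
$$
\end{definition}

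\begin{proposition}
\label{proposition:star}
Let $V$ be a valuation and $W$ a boolean valuation, with
$|V(X_t)-W(X_t)|\le\delta$ for $t=1,\dots,n$. Let
$\psi(X_1,\dots,X_n)$ be a boolean formula.
\begin{itemize}
\item[(i)] If $W(\psi)=0$ and $\delta\le1/2$, then $V(\psi^*)=V(\eta)$.
\item[(ii)] If $W(\psi)=1$ and $\delta\le1/3$, then $V(\psi^*)=1$.
\end{itemize}
\end{proposition}

\begin{proof}
Moving each argument of $1-x$, $\min(x,y)$ or $\max(x,y)$ by at most
$\delta$ moves the value by at most $\delta$. So $V$ and $W$ differ by at
most $\delta$ on all boolean formulas, including $\psi$ and $\eta$. In
case (i), $V(\psi)\le1/2$, whence $V(\psi\odot\psi)=0$. In case (ii),
both $V(\psi)$ and $V(\eta)$ are at least $2/3$, whence
$V(\psi\odot\psi)+V(\eta)\ge1/3+2/3=1$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Main results}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

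\begin{theorem}
\label{theorem:main}
Let $I=(\Phi_1,\dots,\Phi_k;\,e_1,\dots,e_k)$ be an instance of the
Stable Consequence problem with variables among $X_1,\dots,X_n$, and put
$$
\tau_I=\bigvee_{i=1}^k
\Bigl(\Bigl(\bigodot_{\psi\in\Phi_i}\psi^*\Bigr)\to\eta^{e_i+1}\Bigr).
$$
Fix an integer $e\ge\max(2,e_1,\dots,e_k)$, and let $\eps=1/(e+1)$. The
following are equivalent:
\begin{itemize}
\item[(i)] $I$ is stable.
\item[(ii)] $\tau_I$ is a tautology.
\item[(iii)] $\tau_I$ is satisfied by every valuation sending
$X_1,\dots,X_n$ into $\{\eps,1-\eps\}$.
\end{itemize}
\end{theorem}

\begin{proof}
(i)$\Rightarrow$(ii) Given a valuation $V$, round each $V(X_t)$ to a
nearest integer to get a boolean valuation $W$. By \eqref{eq:stable},
some $\Phi_i$ has $e_i+1$ members falsified by $W$. By Proposition
\ref{proposition:star}(i), $V$ gives each of their transforms the value
$V(\eta)$. Further factors cannot increase a $\odot$-product, so
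$V(\bigodot_{\psi\in\Phi_i}\psi^*)\le V(\eta^{e_i+1})$. Thus $V$
satisfies the $i$th disjunct of $\tau_I$.

\smallskip
(ii)$\Rightarrow$(iii) is clear.

\smallskip
(iii)$\Rightarrow$(i) If $I$ is not stable, take a boolean $W$ with
$f_i(W)\le e_i$ for all $i$. Let $V$ be the valuation with
$|V(X_t)-W(X_t)|=\eps$ for all $t$. Then $V(\eta)=1-\eps$. Since
$\eps\le1/3$, Proposition \ref{proposition:star} shows that $V(\psi^*)$
is $1-\eps$ when $W(\psi)=0$, and $1$ otherwise. As $(e_i+1)\eps\le1$,
identity \eqref{eq:product} gives, for every $i$,
$$
V\Bigl(\bigodot_{\psi\in\Phi_i}\psi^*\Bigr)=1-f_i(W)\,\eps
>1-(e_i+1)\,\eps=V(\eta^{e_i+1}).
$$
So $V$ satisfies no disjunct of $\tau_I$, and (iii) fails.
\end{proof}

\begin{corollary}
\label{corollary:linear}
\hfill
\begin{itemize}
\item[(i)] There is a polynomial time reduction $\rho$ of the Stable
Consequence problem to the \Linf-consequence problem such that $\rho(I)$
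has the same variables as $I$, and $|\rho(I)|\le c\cdot|I|$ for an
absolute constant $c$.
\item[(ii)] Deciding stability is coNP-complete.
\end{itemize}
\end{corollary}

\begin{proof}
(i) In the definition of $\eta$, any of $X_1,\dots,X_n$ serves as well as
$X_1$. Use a shortest variable $X$ occurring in $I$, and let
$\rho(I)=(X\to X,\,\tau_I)$. The premise is a tautology, so $\rho$ is a
reduction by Theorem \ref{theorem:main}. The $i$th disjunct of $\tau_I$
consists of two copies of each member of $\Phi_i$, at most $2u(i)$ copies
of $\eta$, and $O(u(i))$ further symbols. No member of $\Phi_i$ is
shorter than $X$, so the total length is $O(|I|)$. Writing it out takes
polynomial time.

(ii) By \eqref{eq:stable}, a single boolean valuation certifies that $I$
is not stable. For hardness, $\psi$ is unsatisfiable iff
$(\{\psi\};0)$ is stable.
\end{proof}

We next recover the formulas of Mundici and Picardi. Their transform
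$\psi^\ddagger$ arises from the negation normal form of $\psi$ on
replacing each positive literal $X_t$ by $\neg X_t\vee(X_t\oplus X_t)$
and each negative literal $\neg X_t$ by $X_t\vee\neg(X_t\odot X_t)$.

\begin{corollary}[{\cite[Theorem 5.2]{munpic}}, corrected]
\label{corollary:mp}
With $I$, $n$ and $e$ as in Theorem \ref{theorem:main}, $I$ is stable iff
\begin{equation}
\label{eq:mp}
\bigwedge_{t=1}^n\bigl((X_t^e\leftrightarrow\neg X_t)\vee
(X_t\leftrightarrow\neg(e\centerdot X_t))\bigr)
\;\vdash\;
\bigvee_{i=1}^k\Bigl(\Bigl(\bigodot_{\psi\in\Phi_i}\psi^\ddagger\Bigr)
\to\eta^{e_i+1}\Bigr).
\end{equation}
\end{corollary}

\begin{proof}
We check that \eqref{eq:mp} restates condition (iii) of the theorem. The
$t$th conjunct of the premise says that $1-V(X_t)$ or $V(X_t)$ solves
$y=\max(0,1-ey)$. The only solution is $y=\eps$, so the premise is
satisfied by exactly the valuations in (iii).

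Let $V$ be one of these, and $W$ its boolean rounding. A literal
$\lambda$ with $V(\lambda)=y\in\{\eps,1-\eps\}$ has
$V(\lambda^\ddagger)=\max(1-y,\min(1,2y))$. Since $\eps\le1/3$, this is
$1-\eps$ if $W(\lambda)=0$, and $1$ if $W(\lambda)=1$. The increasing map
$0\mapsto1-\eps$, $1\mapsto1$ commutes with $\min$ and $\max$, so the
same rule gives $V(\psi^\ddagger)$ for every boolean $\psi$. By
Proposition \ref{proposition:star}, $V(\psi^\ddagger)=V(\psi^*)$. Hence
the conclusion of \eqref{eq:mp} has the value $V(\tau_I)$.
\end{proof}

Suppose all of $X_1,\dots,X_n$ occur in $I$, and
$e=\max(2,e_1,\dots,e_k)$. The conclusion of \eqref{eq:mp} has length
$O(|I|)$, and each variable occurs $O(e)=O(|I|)$ times in the premise.
The pair thus has length $O(|I|^2)$, and $O(n\cdot|I|)$ if a variable
counts as one symbol. These are the bounds of
\cite[Corollary 5.3]{munpic}.

In \cite{munpic} the conclusion of \eqref{eq:mp} is printed with
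$\bigwedge_{i=1}^k$ in place of $\bigvee_{i=1}^k$. For $k=1$ this makes
no difference. For $k=2$, consider the stable instance
$(\{X_1\},\{\neg X_1\};\,0,0)$, with $n=1$ and $e=2$. The valuation
$V(X_1)=2/3$ satisfies the premise, but gives $X_1^\ddagger\to\eta$ the
value $2/3$. So the correction is necessary.

\medskip
It remains to place \Linf-consequence in coNP. Say that a valuation
{\it has denominator} $q\in\{1,2,\dots\}$ if its values on variables, and
hence on all formulas, are integer multiples of $1/q$.

\begin{proposition}
\label{proposition:small}
Let $S$ be the set of all subformulas of $\theta$ and $\phi$, and
$m={\rm card}(S)$. If $\theta\nvdash\phi$, then $(\theta,\phi)$ has a
countermodel with denominator at most $3^m$.
\end{proposition}

\begin{proof}
We consider only the variables in $S$. Let $V$ satisfy $\theta$, and let
$N\ge3$ be an integer. Cut $[0,1)^S$ into $N^m$ half-open cubes of side
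$1/N$. Two of the points $(jV(\psi)\bmod 1)_{\psi\in S}$, for
$j=0,\dots,N^m$, fall in the same cube. Subtracting, we get Dirichlet's
approximation: an integer $r$ with $1\le r\le N^m$ and a map
$a\colon S\to\mathbb Z$ such that
\begin{equation}
\label{eq:dirichlet}
|a(\psi)-rV(\psi)|<1/N\quad\mbox{for all }\psi\in S.
\end{equation}

\smallskip
\noindent{\it Claim.} For any integer $r\ge1$ and any
$a\colon S\to\mathbb Z$ obeying \eqref{eq:dirichlet}, the map $a/r$
extends to a valuation that satisfies $\theta$.

\smallskip
Indeed, integrality forces $0\le a\le r$ and $a(\theta)=r$. For
$\alpha\oplus\beta\in S$, the integers $a(\alpha\oplus\beta)$ and
$\min(r,a(\alpha)+a(\beta))$ differ from $rV(\alpha\oplus\beta)$ by less
than $1/3$ and $2/3$ respectively. So they are equal. The same comparison
with $r-a(\alpha)$, $\max(0,a(\alpha)+a(\beta)-r)$,
$\min(a(\alpha),a(\beta))$ and $\max(a(\alpha),a(\beta))$ shows that
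$a/r$ respects $\neg$, $\odot$, $\wedge$ and $\vee$. This proves the
claim.

\smallskip
First let $V$ be any countermodel, and choose $N\ge3$ with
$V(\phi)\le1-1/N$. Then $a(\phi)<rV(\phi)+1/N\le r$, so $a/r$ gives a
countermodel with denominator $r$.

We may therefore take a countermodel $V$ whose denominator $q$ is as
small as possible. Suppose $q>3^m$. With $N=3$ we obtain $r<q$ and $a$ as
in \eqref{eq:dirichlet}. The integer-valued map $b=qV-a$ on $S$ obeys
\eqref{eq:dirichlet} with $q-r$ in place of $r$, because
$b-(q-r)V=rV-a$. By the claim, $a/r$ and $b/(q-r)$ extend to valuations
satisfying $\theta$. Their denominators are less than $q$, so both
satisfy $\phi$. But then
$$
qV(\phi)=a(\phi)+b(\phi)=r+(q-r)=q,
$$
contradicting $V(\phi)<1$.
\end{proof}

\begin{corollary}
\label{corollary:conp}
Deciding whether $\theta\vdash\phi$ in \Linf\ is coNP-complete.
\end{corollary}

\begin{proof}
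Hardness follows from Corollary \ref{corollary:linear}. To certify
$\theta\nvdash\phi$, write in binary a denominator $q\le3^m$ of a
countermodel $V$, and the integers $qV(X)$ for the variables $X\in S$.
Checking that $V(\theta)=1>V(\phi)$ takes $O(m)$ additions, subtractions
and comparisons of $O(m)$-bit integers, and $m\le|\theta|+|\phi|$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Concluding remarks}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

The quadratic length in \eqref{eq:mp} is due entirely to the premise,
which ensures that every admitted valuation counts false formulas
exactly. The proof of Theorem \ref{theorem:main} shows that an exact
count is needed at just one valuation, the one refuting an unstable
instance, and we are free to choose it. For a stable instance an
inequality is enough, and the $*$-transform provides it on the whole cube
$[0,1]^n$.

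In the situation that motivates \cite{munpic}, one has finite sets
$\Delta$ of trusted and $\nabla$ of doubtful boolean premises, and a
conclusion $\omega$. Let $0\le d<{\rm card}(\nabla)$. By Theorem
\ref{theorem:main}, $\omega$ survives the loss of any $d$ doubtful
premises iff
$$
\Bigl(\Bigl(\bigodot_{\psi\in\Delta\cup\{\neg\omega\}}\psi^*\Bigr)
\to\eta\Bigr)\;\vee\;
\Bigl(\Bigl(\bigodot_{\psi\in\nabla}\psi^*\Bigr)\to\eta^{d+1}\Bigr)
$$
is a tautology of \Linf. The tolerated number of faults enters this
formula through a single exponent.

\begin{thebibliography}{99}

\bibitem{agucia}
{\sc S. Aguzzoli, A. Ciabattoni}, Finiteness in infinite-valued \luk\
logic, {\it Journal of Logic, Language and Information}, 9: 5--29, 2000.

\bibitem{cdm}
{\sc R. L. O. Cignoli, I. M. L. D'Ottaviano, D. Mundici},
{\it Algebraic foundations of many-valued reasoning}, Trends in Logic,
Volume 7, Kluwer, Dordrecht, 2000.

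\bibitem{fratar}
{\sc A. Frank, \'E. Tardos}, An application of simultaneous diophantine
approximation in combinatorial optimization, {\it Combinatorica},
7: 49--65, 1987.

\bibitem{hah}
{\sc R. H\"ahnle}, Many-valued logic and mixed integer programming,
{\it Annals of Mathematics and Artificial Intelligence}, 12: 231--263,
1994.

\bibitem{hmv}
{\sc Z. Hanikov\'a, F. Many\`a, A. Vidal}, Algorithmic properties of the
MaxSAT problem in MV-algebras, arXiv:2611.35932, 2026.

\bibitem{leecha}
{\sc R. C. T. Lee, C. L. Chang}, Some properties of fuzzy logic,
{\it Information and Control}, 19: 417--431, 1971.

\bibitem{mun87}
{\sc D. Mundici}, Satisfiability in many-valued sentential logic is
NP-complete, {\it Theoretical Computer Science}, 52: 145--153, 1987.

\bibitem{ulam}
{\sc D. Mundici}, Ulam game, the logic of MaxSat, and many-valued
partitions, in: {\it Fuzzy sets, logics and reasoning about knowledge},
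Kluwer, Dordrecht, 1999.

\bibitem{munpic}
{\sc D. Mundici, C. Picardi}, Drawing sound conclusions from unsound
premises, arXiv:1109.0915, 2011.

\bibitem{munpic2}
{\sc D. Mundici, C. Picardi}, Faulty sets of Boolean formulas and \luk\
logic, {\it Journal of Logic and Computation}, 27.2: 497--507, 2017.

\end{thebibliography}

\end{document}
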